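# Locality Matters in Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth allows every layer of a residual network to stay close to the identity: a linear map of positive determinant factors into $\ell$ residual layers of norm $O(1/\ell)$. The layers in this statement are dense matrices. The layers that are trained on images are $3\times3$ convolutions.

We determine what happens to the $1/\ell$ law when the layers are convolutions on $N\times N$ images. With zero padding, the optimal worst-case norm for well-conditioned targets is $\Theta(N/\ell)$, although a target has on the order of $N^4$ free parameters. With circular padding the law fails. Even when the target is a single residual layer, the optimal norm is typically $\Theta(\ell^{-1/\lfloor N/2\rfloor})$.

Spare channels repair this. One spare channel restores the rate $1/\ell$. To make the constant independent of the resolution for every kernel, it is necessary and sufficient to double the number of channels. For almost every $3\times3$ kernel with circular padding, exactly two spare channels are needed.

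## 1 Introduction

Hardt and Ma [HM16] proved that every matrix $R$ with $\det R>0$ can be written, for $\ell\ge3\gamma$, as

$$R=(I+A_\ell)\cdots(I+A_1),\qquad \max_i\|A_i\|\le\frac{4\pi+3\gamma}{\ell}.\tag{1.1}$$

Here $\|\cdot\|$ is the spectral norm and $\gamma=\gamma(R)=\log\max\{\|R\|,\|R^{-1}\|\}$. The bound does not depend on the dimension, and it is the reason to study a deep residual network in a small neighborhood of the identity.

The same paper goes on to train *all-convolutional* residual networks, whose only trainable weights are $3\times3$ kernels initialized near zero. Equation (1.1) does not cover such layers, because its proof takes roots of matrices, and a root of a small kernel is usually not a small kernel. This leaves a question between the two halves of that paper: *how small can the $A_i$ be if each must be a $3\times3$ convolution?*

### 1.1 Our contributions

We work with $N\times N$ images that have $c\ge4$ channels. All of our factorizations are exact.

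**Zero padding.** Theorem 2.1 is the convolutional counterpart of (1.1). At sufficient depth, every linear map of positive determinant has a factorization with

$$\max_i\|A_i\|=O\big((N+\gamma)/\ell\big).$$

The hidden constant is absolute, and the order is optimal. A total norm of order $N$ is already needed to carry one value across the image. Up to a constant, the same budget therefore pays for an arbitrary interaction between every pair of pixels, despite weight sharing.

**Spare channels.** When the target is a convolution of radius $m$, one hopes to replace $N$ by $m$. This is possible if the network has $c$ additional channels, which start at zero and are discarded at the end (Theorem 3.1). With $c-1$ additional channels it is impossible, even for $m=1$ (Theorem 3.2).

**Circular padding.** Here the exponent of $\ell$ changes. It is governed by the spatial extent of the logarithm of the target's determinant (Theorem 4.1). On $32\times32$ images the typical rate is $\ell^{-1/16}$. One spare channel brings back $1/\ell$ (Theorem 4.2). For almost every $3\times3$ kernel, a second one is necessary and sufficient to remove the dependence on $N$ (Theorem 4.3).

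A single target already displays the different rates. For the map that adds to each pixel half of its right neighbor, the smallest possible $\max_i\|A_i\|$ at large depth is as follows.

| Spare channels | Zero padding | Circular padding |
|---|---|---|
| none | $\Theta(N/\ell)$ | $\Theta(\ell^{-1/\lfloor N/2\rfloor})$ |
| $1$ to $c-1$ | $\Theta(N/\ell)$ | $\Theta(N/\ell)$ |
| at least $c$ | $\Theta(1/\ell)$ | $\Theta(1/\ell)$ |

In this table $c$ is fixed, and the constants in the top right entry also depend on $N$.

### 1.2 Related Work

Near-identity factorizations were extended to nonlinear maps in [BEL18] and used in the analysis of gradient methods in [BHL18]. Those works place no locality constraint on the layers.

Several results describe what convolutions can represent. Zhou [Z20] factors one-dimensional filters into short ones. He, Li and Xu [HLX21] factor two-dimensional kernels into $3\times3$ kernels, with a number of channels that grows quadratically in the radius. Stier [S26] trades channels for depth in ReLU networks. Ye and Lim [YL16] write every matrix as a product of Toeplitz matrices of unrestricted bandwidth. Hwang and Kang [HK22] show that zero padding makes narrow convolutional networks universal, and we borrow their observation that the boundary lets a network address individual pixels. To our knowledge, none of these works bounds how close to the identity the layers can be.

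Our proofs draw on several earlier ideas. Computing with reversible shears on a few registers goes back to Ben-Or and Cleve [BC92] and appears in the lifting scheme [DS98]. The logarithmic cost of a large shear is familiar from geometric group theory [LMR00]. Factorizations into boundedly many block triangular matrices appear in [KMR21, U23]. Our propagation estimates are elementary forms of the Lieb–Robinson bound [LR72]. The relation between the trace of a convolution and the determinant of its exponential is used in [HGTW20]. The rescaling in Section B.2 is modeled on the ball-box theorem [NSW85]. Section B.3 uses polynomial matrix completion as in filter bank design [PKV97], determinantal curves [B00], and the description of line bundles by essential singularities from [K77].

## 2 Small-norm solutions under zero padding

Throughout, $N\ge3$ and $c\ge4$. An image with $w$ channels assigns a vector $x(p)\in\mathbb R^w$ to each pixel $p$ of an $N\times N$ grid. For $k\in\mathbb Z^2$, write $|k|=\max\{|k_1|,|k_2|\}$ and define the shift

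$$(S^kx)(p)=x(p+k).$$

Under *zero padding*, values outside the grid are zero. Under *circular padding*, indices are read modulo $N$. A *convolution of radius $m$* is an operator

$$M=\sum_{|k|\le m}M_k\otimes S^k,$$

where the matrices $M_k$ act on the channels. We list each distinct nonzero shift once. Then each $M_k$ is a submatrix of $M$, so $\|M_k\|\le\|M\|$.

A *network* is a product $(I+A_\ell)\cdots(I+A_1)$ in which each $A_i$ is a convolution of radius one. Let $R$ be a linear map on $c$-channel images. A network on $c+s$ channels *computes $R$ with $s$ spare channels* if its block on the first $c$ channels equals $R$. We study

$$\tau_{\ell,s}(R)=\inf\ \max_i\|A_i\|,$$

where the infimum is over all such networks of depth $\ell$. We abbreviate $\tau_{\ell,0}$ to $\tau_\ell$.

**Theorem 2.1.** *There is an absolute constant $C$ such that, under zero padding, every linear map $R$ with $\det R>0$ satisfies*

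$$\tau_\ell(R)\le C\,(N+\gamma)/\ell\qquad\text{for all }\ell\ge C(N^4+\gamma).$$

The requirement on the depth is unavoidable for a general target, since $R$ has $c^2N^4$ entries and a layer has $9c^2$. The next claim shows that both terms of the norm bound are needed. We will use the estimate

$$\sum_{j\ge m}\frac{u^j}{j!}\le e^{-m}\sum_{j\ge0}\frac{(eu)^j}{j!}=e^{eu-m}\qquad(u\ge0).\tag{2.1}$$

**Claim 2.2.** *For either padding, all $\ell,s$, all $\gamma\ge0$, and $1\le m\le N/2$,*

$$\tau_{\ell,s}\big(I+\tfrac12S^{(m,0)}\big)\ge\frac m{10\ell},\qquad\tau_{\ell,s}(e^\gamma I)\ge\frac\gamma\ell.$$

*Proof.* Let $\tau=\max_i\|A_i\|$ and multiply out the network. Only products of at least $m$ of the $A_i$ connect pixels at distance $m$. By (2.1), $1/2\le e^{e\ell\tau-m}$, which gives the first bound. The second follows from $e^\gamma\le(1+\tau)^\ell$. ∎

To prove Theorem 2.1, we first set the depth aside. Call $e^B$ a *simple factor* if $B$ is a convolution of radius zero, or a convolution of radius one with $B^2=0$. A *word* is a product $e^{B_L}\cdots e^{B_1}$ of simple factors. Its *length* is $L$ and its *cost* is $\sum_j\|B_j\|$. The inverse of a word has the same length and cost.

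**Lemma 2.3.** *A word of length $L$ and cost $T$ equals a network of depth $\ell$ with $\max_i\|A_i\|\le4T/\ell$, whenever $\ell\ge2\max\{L,T\}$.*

*Proof.* Discard the factors with $B_j=0$. Replace $e^{B_j}$ by $q_j=\lceil\ell\|B_j\|/(2T)\rceil$ copies of $e^{B_j/q_j}$. Each $e^{B_j/q_j}-I$ is a convolution of radius one, with norm at most $e^{2T/\ell}-1\le4T/\ell$. This uses at most $\ell/2+L$ layers, and we set the remaining $A_i$ to zero. ∎

Let $\mathcal I$ and $\mathcal J$ be disjoint sets of channels, and let $X$ map images on $\mathcal J$ linearly to images on $\mathcal I$. The *shear* $E(X)$ adds $Xx_{\mathcal J}$ to $x_{\mathcal I}$ and leaves the other channels unchanged. If $G$ and $H$ are invertible maps acting only on $\mathcal I$ and only on $\mathcal J$, respectively, then

$$E(X+Y)=E(X)E(Y),\qquad E(GX)=G\,E(X)\,G^{-1},\qquad E(XH)=H^{-1}E(X)\,H.\tag{2.2}$$

All of our upper bounds rest on the following lemma.

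**Lemma 2.4.** *Suppose $|\mathcal I|,|\mathcal J|\ge2$. The following hold with absolute constants.*

*(a) For either padding, if $X$ is a convolution of radius $m\ge1$, then $E(X)$ is a word of length $O(m^2)$ and cost $O(m+\log(1+\|X\|))$.*

*(b) Under zero padding, for every linear map $X$, the shear $E(X)$ is a word of length $O(N^4)$ and cost $O(N+\log(1+\|X\|))$.*

The cost is much smaller than the length, so most factors have to be tiny. We will split $X$ recursively into pieces of half the radius, and use smaller factors at each level. This attenuates the signal. Since the radii decrease geometrically, the total attenuation is only $e^{-O(m)}$, and a single rescaling of cost $O(m)$ undoes it.

We describe the recursion in terms of polynomials. Assume for now that $|\mathcal I|$ and $|\mathcal J|$ are even. Fix $r\in\{2,4\}$ and one-pixel shifts $U_1,\dots,U_r$ such that $U_1,U_2$ commute and, if $r=4$, so do $U_3,U_4$. For a polynomial $P=\sum_\alpha P_\alpha t_1^{\alpha_1}\cdots t_r^{\alpha_r}$ with matrix coefficients, define

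$$|P|=\sum_\alpha\|P_\alpha\|,\qquad P(U)=\sum_\alpha P_\alpha\otimes U_1^{\alpha_1}\cdots U_r^{\alpha_r}.$$

The norm $|\cdot|$ is submultiplicative. The substitution $P\mapsto P(U)$ respects left multiplication by polynomials in $t_1,t_2$ and right multiplication by polynomials in $t_3,t_4$. We write each identity below for $t\in\{t_1,t_2\}$. For $t\in\{t_3,t_4\}$ we use its transpose.

For $0<\epsilon\le1$, split the channels of $\mathcal I$ into halves and put

$$Q=\begin{pmatrix}0&I\\0&0\end{pmatrix},\qquad K=\begin{pmatrix}\epsilon tI&I\\I&0\end{pmatrix},\qquad K^{-1}=\begin{pmatrix}0&I\\I&-\epsilon tI\end{pmatrix}.$$

Then

$$K-K^{-1}=\epsilon tI,\qquad K^2=(I+\epsilon tQ)(I+\epsilon tQ^\top).\tag{2.3}$$

For even $n$, substitution therefore turns $K^{\pm n}$ into a word of length $n$ and cost at most $\epsilon n$.

**Claim 2.5.** *If $P$ has degree at most $2n$ in $t$, then $P=K^nP^++K^{-n}P^-$, where $P^\pm$ have degree at most $n$ in $t$, no other degree has increased, and*

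$$|P^+|+|P^-|\le(8/\epsilon^2)^n\,|P|.$$

*Proof.* For $0\le j\le2n$, equation (2.3) gives

$$t^jI=\epsilon^{-j}\sum_{i=0}^j(-1)^i\binom jiK^{j-2i}.$$

Each exponent $j-2i$ can be written as $n+a$ or $-n+a$ with $|a|\le n$. The polynomial $K^a$ has degree at most $n$ and satisfies $|K^a|\le2^n$. Hence $t^jI=K^nF_j^++K^{-n}F_j^-$, where $F_j^\pm$ have degree at most $n$ and

$$|F_j^+|+|F_j^-|\le(2/\epsilon)^j\,2^n\le(8/\epsilon^2)^n.$$

Write $P=\sum_jt^jP_j$ with $P_j$ free of $t$, and take $P^\pm=\sum_jF_j^\pm P_j$. ∎

**Claim 2.6.** *Let $n\ge2$ be a power of two, and let $P$ have degree at most $n$ in each variable. For every $\epsilon\in(0,1]$, the shear $E(P(U))$ is a word of length $O(n^r)$ and cost at most*

$$3^8\epsilon n+(64/\epsilon)^{8n}|P|.$$

*Proof.* We start with $n=2$. Write $P=P_0+tP_1$ with $P_0$ free of $t$. Since $QQ^\top+Q^\top Q=I$,

$$P=(I+\epsilon tQ)\frac{Q^\top P_1}{\epsilon}+(I+\epsilon tQ^\top)\frac{QP_1}{\epsilon}+\Big(P_0-\frac{(Q+Q^\top)P_1}{\epsilon}\Big).$$

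By (2.2), four simple factors of cost at most $\epsilon$ reduce our shear to three shears of lower degree in $t$. Their polynomials have total norm at most $(3/\epsilon)|P|$. After at most eight rounds all polynomials are constant, and their shears are simple factors. We have used the identity fewer than $3^8/2$ times. The cost is thus at most $2\cdot3^8\epsilon+(3/\epsilon)^8|P|$, and the length is bounded.

To pass from $n$ to $2n$, apply Claim 2.5 to each variable in turn. This takes at most $2+4+8+16=30$ conjugations, of total length at most $60n$ and total cost at most $60\epsilon n$. It leaves $2^r\le16$ polynomials of degree at most $n$ in each variable, with total norm at most $(8/\epsilon^2)^{4n}|P|$. Apply the induction hypothesis to each of them with $\epsilon/16$ in place of $\epsilon$. The resulting cost is at most

$$60\epsilon n+3^8\epsilon n+(1024/\epsilon)^{8n}(8/\epsilon^2)^{4n}|P|\ \le\ 3^8\epsilon\cdot2n+(64/\epsilon)^{16n}|P|.$$

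The lengths satisfy $L(2n)\le2^rL(n)+60n$, so $L(n)=O(n^r)$. ∎

*Proof of Lemma 2.4.* An odd set of at least three channels is a union of two even subsets. Splitting $X$ into at most four submatrices, we may assume that $|\mathcal I|$ and $|\mathcal J|$ are even.

For $P$ as in Claim 2.6, put $\rho=\max\{1,64^{8n}|P|\}$. Taking $\epsilon=1$ shows that $E(P(U)/\rho)$ has cost $O(n)$. Conjugate it by the simple factor that multiplies the channels in $\mathcal I$ by $\rho$, which has cost $\log\rho$. We conclude that

$$E(P(U))\text{ is a word of length }O(n^r)\text{ and cost }O\big(n+\log(1+|P|)\big).\tag{2.4}$$

For (a), split the kernel into four quadrants. Each part is a polynomial in one horizontal and one vertical shift, and these commute under either padding. Its degrees are at most $m$ and its norm is at most $(m+1)^2\|X\|$. Apply (2.4) with $r=2$.

For (b), number the pixels by $\{0,\dots,N-1\}^2$. Take $U_1=S^{(-1,0)}$, $U_2=S^{(0,-1)}$, $U_3=U_1^\top$ and $U_4=U_2^\top$. Under zero padding, $I-U_1U_3$ is the projection onto the pixels with first coordinate zero, and $I-U_2U_4$ does the same for the second coordinate. The matrix unit that takes pixel $q$ to pixel $p$ is therefore obtained by substitution from

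$$t_1^{p_1}t_2^{p_2}t_3^{q_1}t_4^{q_2}(1-t_1t_3)(1-t_2t_4).$$

It follows that $X=P(U)$ with all degrees at most $N$ and $|P|\le4N^4\|X\|$. Apply (2.4) with $r=4$. ∎

It remains to express a general target through a bounded number of shears. We need norm bounds that do not depend on the dimension, and we prove the following statement in Section A.

**Lemma 2.7.** *Split the coordinates of $\mathbb R^d$ into two blocks whose sizes are within a factor of two. Every matrix $M$ of determinant one is a product of $O(1)$ block triangular matrices that have identity diagonal blocks and an off-diagonal block of norm at most $e^{\gamma(M)}$.*

*Proof of Theorem 2.1.* Write $R=e^\beta M$ with $\det M=1$. Then $|\beta|\le\gamma$ and $\gamma(M)\le2\gamma$. Divide the channels into sets of sizes $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$. By Lemmas 2.7 and 2.4(b), $M$ is a word of length $O(N^4)$ and cost $O(N+\gamma)$. The scalar $e^\beta$ is a simple factor of cost $|\beta|$. Now apply Lemma 2.3. ∎

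## 3 Power of spare channels

Suppose now that the target is itself a convolution. With twice the channels, the norm depends on the radius of the kernel and no longer on the image.

**Theorem 3.1.** *Let $R$ be a convolution of radius $m\ge1$, under either padding, and put $g=\log(1+\|R\|)$. For an absolute constant $C$ and every $s\ge c$,*

$$\tau_{\ell,s}(R)\le C\,(m+g)/\ell\qquad\text{for all }\ell\ge C(m^2+g).$$

This order is optimal by Claim 2.2. Note that $R$ need not be invertible.

*Proof.* We have

$$\begin{pmatrix}I&R\\0&I\end{pmatrix}\begin{pmatrix}0&-I\\I&0\end{pmatrix}=\begin{pmatrix}R&-I\\I&0\end{pmatrix}.$$

The second factor is simple, with cost $\pi/2$. Apply Lemma 2.4(a) to the first factor, and then Lemma 2.3. ∎

The obstruction to using fewer channels lies at complex frequencies. For $z\in(\mathbb C^*)^2$, write $z^k=z_1^{k_1}z_2^{k_2}$, and define the *symbol* of $R$ and a growth rate by

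$$\hat R(z)=\sum_kR_kz^k,\qquad\lambda(z)=\max_{|k|\le1}|z^k|.$$

**Theorem 3.2.** *Let $n=\lfloor(N-1)/2\rfloor$, and let $R$ be a convolution of radius at most $n$. Suppose that $\dim\ker\hat R(z)>s$ for some $z\in(\mathbb C^*)^2$. Then, for either padding and every $\ell$,*

$$\tau_{\ell,s}(R)\ge\frac1{9\lambda(z)}\min\Big\{\frac12,\ \frac n{5\ell}\Big\}.$$

For example, the single layer

$$R_\star=I+\tfrac12S^{(1,0)}$$

has positive determinant and $\gamma\le\log2$, but its symbol vanishes at $z=(-2,1)$. With fewer than $c$ spare channels, its norm stays above a constant until the depth is of order $N$, and is $\Omega(N/\ell)$ from then on. This local target is thus, up to a constant, as expensive as any well-conditioned target in Theorem 2.1.

*Proof of Theorem 3.2.* Let a network $W$ compute $R$. Put $\tau=\max_i\|A_i\|$, $\lambda=\lambda(z)$ and $u=9\lambda\ell\tau$. We may assume $9\lambda\tau\le1/2$. Define

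$$\hat W(z)=(I+\hat A_\ell(z))\cdots(I+\hat A_1(z)).$$

Since $\dim\ker\hat R(z)>s$, there is a unit vector $\xi\in\ker\hat R(z)$, extended by zeros on the spare channels, such that the spare coordinates of $\hat W(z)\xi$ vanish. From $\|\hat A_i(z)\|\le9\lambda\tau$ we get

$$\|\hat W(z)\xi\|\ge(1-9\lambda\tau)^\ell\ge e^{-2u}.\tag{3.1}$$

Number the pixels by $\{-n,\dots,N-1-n\}^2$, and apply $W$ to the complex image $h(p)=z^p\xi$. The first $c$ coordinates of $(Wh)(0)$ equal $\hat R(z)\xi=0$.

Now multiply out both $W$ and $\hat W(z)$. A product of $j$ of the $A_i$ contributes to $(Wh)(0)$ a sum over at most $9^j$ walks from the origin. A step changes $|p|$ by at most one, even when it wraps around. The contribution therefore has norm at most $(9\lambda\tau)^j$, and so does the corresponding term of $\hat W(z)\xi$. For $j\le n$ no walk leaves the grid, and the two terms are equal. Comparing the first $c$ coordinates and using (2.1), we obtain

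$$\|\hat W(z)\xi\|\le2\sum_{j>n}\frac{u^j}{j!}\le e^{eu-n}.$$

Together with (3.1), this gives $u\ge n/(2+e)\ge n/5$. ∎

## 4 Slow decay under circular padding

In this section the padding is circular. Networks then commute with shifts, so the target must be a convolution.

Let $\mathcal C$ be the commutative algebra of single-channel convolutions, and let $\mathcal C_j$ consist of those of radius $j$. Then $\mathcal C_i\,\mathcal C_j\subseteq\mathcal C_{i+j}$ and $\mathcal C_{\lfloor N/2\rfloor}=\mathcal C$. A convolution $R$ is a $c\times c$ matrix over $\mathcal C$, so it has a determinant $\operatorname{Det}R$ and a trace $\operatorname{Tr}R$ in $\mathcal C$. The Fourier transform turns $R$ into the direct sum of the matrices $\hat R(z)$ with $z_1^N=z_2^N=1$.

Call $R$ *admissible* if $\operatorname{Det}R=\exp\kappa$ for some $\kappa\in\mathcal C$. This condition takes the place of $\det R>0$. Every network with $\max_i\|A_i\|<1$ is admissible, since at each frequency its determinant is the exponential of

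$$\kappa=\sum_{i=1}^\ell\sum_{j\ge1}\frac{(-1)^{j-1}}j\operatorname{Tr}A_i^j.\tag{4.1}$$

The logarithm $\kappa$ is not unique, but $(\kappa+\kappa^\top)/2$ is, because its Fourier transform is $\log|\det\hat R|$. In signal processing this element is called the *real cepstrum* of $\operatorname{Det}R$. Let $\mu_-$ be the least $j\ge1$ for which $\mathcal C_j$ contains the real cepstrum. Let $\mu_+$ be the least $j\ge1$ for which $\mathcal C_j$ contains some logarithm $\kappa$. Then $\mu_-\le\mu_+\le\lfloor N/2\rfloor$.

**Theorem 4.1.** *For every admissible $R\ne I$ there are constants $a,b>0$, depending on $R$ and $N$, such that for all large $\ell$,*

$$a\,\ell^{-1/\mu_-}\le\tau_\ell(R)\le b\,\ell^{-1/\mu_+}.$$

*The exponents agree if $R$ is symmetric positive definite. Moreover, $\mu_-=\mu_+=\lfloor N/2\rfloor$ for $R_\star$, and for almost every $R=I+A$ with $\|A\|<1$ and $A$ of a given radius $m\ge1$.*

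The reason is visible in (4.1). A coefficient of $\kappa$ at distance $\mu$ receives contributions only from powers of order at least $\mu$ of a *single* layer. Different layers cannot cooperate to produce it.

*Proof.* The upper bound is proved in Section B.2. For the lower bound, let $\tau=\max_i\|A_i\|$, which we may assume is at most $1/2$. If $\mu_-=1$, use $\|R-I\|\le e^{\ell\tau}-1$. Otherwise the real cepstrum has a nonzero coefficient $\theta$ at circular distance $\mu_-\ge2$. The element $\operatorname{Tr}A_i^j$ lies in $\mathcal C_j$ and has norm at most $c\tau^j$. Hence (4.1) gives

$$|\theta|\le\ell c\sum_{j\ge\mu_-}\tau^j/j\le\ell c\,\tau^{\mu_-}.$$

If $R$ is symmetric positive definite, the real cepstrum is itself a logarithm, so $\mu_-=\mu_+$.

For $R_\star$, let $k=\lfloor N/2\rfloor$. The coefficient of the real cepstrum at $(k,0)$ is a positive multiple of the sum of $(-1)^{j-1}2^{-j}/j$ over the positive integers $j\equiv\pm k\pmod N$. The term $j=k$ is larger in absolute value than all the others together, so the coefficient is nonzero. As a function of $A$, this coefficient is analytic on the convex set $\|A\|<1$. It is therefore nonzero almost everywhere. ∎

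Hardt and Ma add one coordinate to absorb the sign of the determinant. One channel can absorb all of $\operatorname{Det}R$ in the same way.

**Theorem 4.2.** *There is a constant $C_c$, depending only on $c$, such that every invertible convolution $R$ satisfies $\tau_{\ell,1}(R)\le C_c(N+\gamma)/\ell$ for all $\ell\ge C_c(N^2+\gamma)$.*

*Proof.* The convolution $M=\operatorname{diag}(R,(\operatorname{Det}R)^{-1})$ has $\operatorname{Det}M=1$ and $\gamma(M)\le c\gamma$. Apply Lemma B.1 and then Lemma 2.3. ∎

For $R_\star$, the factor $N$ persists until there are $c$ spare channels. That target is special, because its symbol vanishes entirely at one point. The last theorem gives the threshold for a typical kernel. Here we fix the nine matrices $R_k$ and let the resolution vary.

**Theorem 4.3.** *For almost every kernel $R$ of radius one, the following hold.*

*(a) There is a constant $C_R$ such that $\tau_{\ell,2}(R)\le C_R/\ell$ for all $N$ and all $\ell\ge C_R$.*

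*(b) The quantity $\liminf_{\ell\to\infty}\ell\,\tau_{\ell,1}(R)$ tends to infinity with $N$.*

Part (b) does not follow from Theorem 3.2, since the null space of a typical symbol never has dimension above one. These null spaces form a line bundle over the curve $\det\hat R=0$. A single spare channel would have to trivialize the bundle with a section of limited growth, and we show in Section B.3 that typically no such section exists.

## 5 Conclusion

For dense layers, depth alone brings a residual network close to the identity. For convolutional layers, the rate also depends on the padding, the resolution and the number of spare channels. Doubling the channels recovers a bound as uniform as (1.1), in which the only new term is the radius of the target.

Our upper bounds have large constants, and they assume at least four channels. We have not determined the rate in Theorem 4.1 for the exceptional targets with $\mu_-<\mu_+$. The results also concern existence only. The absence of bad critical points proved in [HM16] does not carry over: for isotropic data and $N\ge4$, the point $A=0$ is critical for the squared loss with target $I+\frac12S^{(2,0)}$. Whether gradient methods find solutions of nearly optimal norm remains open.

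## A Missing Proofs in Section 2

*Proof of Lemma 2.7.* Write $\mathbb R^d=V\oplus V'$ for the two blocks, put $\gamma=\gamma(M)$, and refer to the allowed factors as shears. Let

$$F(a,b)=\begin{pmatrix}1&a\\0&1\end{pmatrix}\begin{pmatrix}1&0\\b&1\end{pmatrix}\begin{pmatrix}1&a\\0&1\end{pmatrix}.$$

The rotation by $\phi\in[-\pi,\pi]$ equals $F(-\tan(\phi/4),\sin(\phi/2))^2$, and

$$\operatorname{diag}(a,1/a)=F(a,-1/a)\,F(-1,1).\tag{A.1}$$

Call a matrix *paired* if there are orthonormal bases of $V$ and $V'$ in which it acts on disjoint pairs of basis vectors and fixes the remaining ones. On each pair it must be a rotation or $\operatorname{diag}(a,1/a)$ with $e^{-\gamma}\le a\le e^\gamma$.

A paired matrix is a product of $O(1)$ shears with the required norm. If every pair has one vector in each block, the two identities above give six shears that treat all pairs at once. If all pairs lie in $V$, there are at most $\dim V'$ of them. Conjugating by quarter turns that move one vector of each pair into $V'$ reduces this to the previous case. Pairs inside $V'$ are treated in the same way, and a general paired matrix is a product of these three kinds.

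It remains to write $M$ as a product of $O(1)$ paired matrices. Take a singular value decomposition $M=O_1DO_2$ with $\det O_1=\det O_2=1$.

By Claim C.1, each $O_i$ is a product of one paired matrix and four elements of $SO(V)$ or $SO(V')$. These four are also paired, by the real normal form of a special orthogonal matrix.

The logarithms of the diagonal entries of $D$ lie in $[-\gamma,\gamma]$ and sum to zero. Order them so that all partial sums $\sigma_i$ lie in $[-\gamma,\gamma]$. To do so, choose a nonpositive term whenever the current sum is nonnegative, and a positive term otherwise. In this order, $D$ is the product over $i<d$ of the matrices $\operatorname{diag}(e^{\sigma_i},e^{-\sigma_i})$ acting on coordinates $i$ and $i+1$. The odd $i$ form one paired matrix and the even $i$ form another. ∎

## B Missing Proofs in Section 4

### B.1 Convolutions of determinant one

An *elementary matrix* differs from the identity in at most one entry, which is off the diagonal. Over $\mathcal C$ it is a shear between two single channels. With at least four channels, these can be enlarged to disjoint pairs, so Lemma 2.4(a) applies.

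**Lemma B.1.** *Let $M$ be a circular convolution on $w\ge4$ channels with $\operatorname{Det}M=1$. Then $M$ is a word of length $O(N^2)$ and cost $O(N+\gamma(M))$, with constants depending only on $w$.*

*Proof.* Fix a frequency $z$ and apply Gaussian elimination with partial pivoting to $\hat M(z)$, using $F(1,-1)$ as a signed row exchange. After $O(1)$ elementary operations with multipliers of modulus at most one, we reach a triangular matrix of determinant one. This matrix and its inverse have norm $O(e^{\gamma(M)})$. Clear its off-diagonal entries, and factor its diagonal using (A.1). In this way $\hat M(z)$ becomes a product of $O(1)$ elementary matrices with entries of modulus at most $e^{O(1+\gamma(M))}$.

The factors are real when $z$ is real, and we use conjugate factors at conjugate frequencies. By inserting identity factors, we can use the same sequence of $O(1)$ off-diagonal positions at every frequency. The inverse Fourier transform then writes $M$ as a product of $O(1)$ elementary matrices over $\mathcal C$, with entries of norm at most $e^{O(1+\gamma(M))}$. Apply Lemma 2.4(a) with $m=\lfloor N/2\rfloor$. ∎

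### B.2 Proof of the upper bound in Theorem 4.1

We spend half of the layers on matching the determinant, and the other half on the remaining factor. Put $\mu=\mu_+$ and fix a logarithm $\kappa\in\mathcal C_\mu$. Constants may depend on $R$ and $N$.

The space $\mathcal C_j$ is spanned by products of $j$ elements of $\mathcal C_1$. By polarization it is spanned by their $j$-th powers. So $\mathcal C$ has a basis of elements $b_h=a_h^{j_h}$, with $a_h\in\mathcal C_1$, $\|a_h\|\le1$ and $j_h\ge1$, such that the $b_h$ with $j_h\le j$ form a basis of $\mathcal C_j$ for every $j\ge1$. Write $[x]_g$ for the coordinate of $x\in\mathcal C$ along $b_g$.

For real $t$, factor the polynomial $1+ty^j$ as $\prod_{i=1}^j(1+\zeta_iy)$, where $|\zeta_i|=|t|^{1/j}$. Let $Z_i$ act on the first two channels as multiplication by $\zeta_i$ on $\mathbb C=\mathbb R^2$, and as zero on the others. For $a\in\mathcal C_1$,

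$$\operatorname{Det}\prod_{i=1}^j(I+Z_i\otimes a)=\prod_{i=1}^j(1+\zeta_ia)(1+\bar\zeta_ia)=(1+ta^j)^2.$$

Given $\delta\in(0,1]$ and a real vector $u$ with $\|u\|<1$, apply this for each $h$ with $a=a_h$, $j=j_h$ and $t=\delta^{j_h}u_h$. We obtain a block of $L=\sum_hj_h$ layers, each of norm at most $\delta$. A logarithm of its determinant is

$$2\sum_h\log(1+\delta^{j_h}u_hb_h)=\sum_g\delta^{j_g}\,\Phi_\delta(u)_g\,b_g,$$

where

$$\Phi_\delta(u)_g=2u_g+2\sum_h\sum_{p\ge2}\frac{(-1)^{p-1}}p\,\delta^{pj_h-j_g}\,u_h^p\,[b_h^p]_g.$$

The coordinates $[b_h^p]_g$ are uniformly bounded. They vanish unless $j_g\le pj_h$, so no negative power of $\delta$ occurs. Hence there is an $\eta\in(0,1)$, independent of $\delta$, such that $\|D\Phi_\delta(u)-2I\|\le1$ on the ball $\|u\|\le\eta$. For $\|v\|\le\eta$, the map $u\mapsto u-(\Phi_\delta(u)-v)/2$ is a contraction of this ball into itself. Thus $\Phi_\delta(u)=v$ has a solution.

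Let $q=\lfloor\ell/(2L)\rfloor$ and $v_g=[\kappa]_g/(q\delta^{j_g})$. Since $\kappa\in\mathcal C_\mu$, we have $\|v\|=O(\delta^{-\mu}/q)$. For large $\ell$ we can therefore ensure $\|v\|\le\eta$ with $\delta=O(\ell^{-1/\mu})$ and $\delta\le1/2$. Repeating the resulting block $q$ times gives a network $W$ of depth at most $\ell/2$ with $\operatorname{Det}W=\exp\kappa=\operatorname{Det}R$.

The convolution $M=RW^{-1}$ has determinant one, and $\gamma(M)\le\gamma(R)+\ell\delta$. By Lemma B.1 it is a word of length $O(1)$ and cost $O(\ell^{1-1/\mu})$. For large $\ell$, Lemma 2.3 spreads it over the remaining layers with norm $O(\ell^{-1/\mu})$. ∎

### B.3 Proof of Theorem 4.3

*Part (a).* Complex $c\times(c-2)$ matrices of deficient rank have codimension three, whereas $z$ ranges over a space of dimension two. For each $z$, the map from kernels to $\hat R(z)$ is linear and onto. Hence, for kernels outside a proper algebraic subset, the last $c-2$ columns of $\hat R(z)$ are independent for all $z\in(\mathbb C^*)^2$.

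Append the rows $e_1^\top$ and $e_2^\top$ to $\hat R$. The resulting $(c+2)\times c$ matrix has rank $c$ everywhere. By the Nullstellensatz, its maximal minors generate the unit ideal of $\Lambda=\mathbb R[z_1^{\pm1},z_2^{\pm1}]$. It therefore has a left inverse, and its cokernel is projective. By Claim C.2 the cokernel is free, so two further columns complete it to an invertible matrix over $\Lambda$. Dividing the last column by the determinant, which is a unit, makes the determinant one.

By Claim C.2 again, this matrix is a product of elementary matrices over $\Lambda$. The factorization does not involve $N$, and it remains valid when we substitute circular shifts for $z_1$ and $z_2$. Lemmas 2.4(a) and 2.3 finish the proof.

*Part (b).* We regard $z_1z_2\hat R$ as a matrix of sections of $\mathcal O(2,2)$ on $\mathbb P^1\times\mathbb P^1$, and assume that the kernel is generic in the sense of Claim C.3. The determinant then defines a smooth connected curve $\Gamma$, which has $8c$ points outside $(\mathbb C^*)^2$. We call these points *punctures*. The null spaces of the matrix form a line bundle on $\Gamma$, whose dual $\mathcal L$ fits into the exact sequence

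$$0\to\mathcal O(-2,-2)^c\xrightarrow{\ z_1z_2\hat R^\top\ }\mathcal O^c\to\mathcal L\to0.\tag{B.1}$$

Suppose that (b) fails for $R$. Then there are networks with one spare channel, resolutions $N_j\to\infty$, depths $\ell_j\to\infty$, and norms at most $T/\ell_j$ for a fixed $T$. Let $\hat W_j(z)$ be the product of the symbols of their layers. We have

$$\|\hat W_j(z)\|\le e^{9T\lambda(z)},\qquad\liminf_j\sigma_{\min}(\hat W_j(z))\ge e^{-9T\lambda(z)}.$$

By Montel's theorem, a subsequence converges locally uniformly on $(\mathbb C^*)^2$ to a holomorphic matrix $\hat W$ with the same bounds. The upper left block of $\hat W_j$ agrees with $\hat R$ at all pairs of $N_j$-th roots of unity. So the upper left block of $\hat W$ equals $\hat R$ on the unit torus, and hence everywhere.

For $\xi\in\ker\hat R(z)$ we therefore have $\hat W(z)(\xi,0)=(0,v(z)\xi)$, where $v$ is a holomorphic row vector and

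$$e^{-9T\lambda(z)}\|\xi\|\le|v(z)\xi|\le e^{9T\lambda(z)}\|\xi\|.$$

Thus $v$ defines a nowhere vanishing section of $\mathcal L$ away from the punctures.

At a puncture $p$, one of $z_1^{\pm1},z_2^{\pm1}$ is a local coordinate $t$, and $\lambda=O(1/|t|)$. In a local frame the section has the form $t^{n_p}e^{f(t)}$, where $n_p\in\mathbb Z$ and $f$ is holomorphic on a punctured disc. The bounds give $|\operatorname{Re}f|=O(1/|t|)$, so $f$ has at most a simple pole. These local expressions are transition functions for $\mathcal L$. If $\theta_p\in H^1(\Gamma,\mathcal O)$ denotes the class of the principal part $1/t$ at $p$, we conclude that

$$\mathcal L\Big(-\sum_pn_p\,p\Big)\in\exp\big(\operatorname{span}\{\theta_p\}\big)\subseteq\operatorname{Pic}^0(\Gamma).\tag{B.2}$$

We now show that (B.2) holds only for a null set of kernels. Consider a small ball of generic complex kernels. After discarding a proper analytic subset and shrinking the ball, we may assume that $\operatorname{span}\{\theta_p\}$ has constant dimension. The punctures, the classes $\theta_p$, the period lattice and $\mathcal L$ all vary holomorphically. As the integers $n_p$ range over all choices with sum $\deg\mathcal L$, the logarithms of the left side of (B.2) form countably many holomorphic sections $\sigma$ of the bundle with fibers $H^1(\Gamma,\mathcal O)$. Each condition $\sigma\in\operatorname{span}\{\theta_p\}$ defines an analytic subset of the ball. The real points of a proper analytic subset have measure zero, so it suffices to show that none of these conditions holds identically.

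Suppose that one does. The kernels form a space of dimension $9c^2$. Fixing $\det\hat R$ imposes at most $(2c+1)^2$ equations and fixes $\Gamma$. Then $\sigma$ takes values in a fixed space of dimension at most $8c$, so at most $8c$ further equations fix $\mathcal L$. We obtain a family of kernels with the same determinant and the same $\mathcal L$, of dimension at least

$$9c^2-(2c+1)^2-8c=5c^2-12c-1.$$

On the other hand, $H^0$ and $H^1$ of $\mathcal O(-2,-2)$ vanish. The last map in (B.1) is therefore the evaluation map of $H^0(\mathcal L)$ in some basis. It follows that $\mathcal L$ determines $\hat R$ up to $\hat R\mapsto G\hat RH$ with constant $G,H\in GL_c(\mathbb C)$. Preserving the determinant requires $\det G\det H=1$, and the pairs $(aI,a^{-1}I)$ act trivially. So the family has dimension at most $2c^2-2$. The two bounds give $3c^2-12c+1\le0$, which is false for $c\ge4$. ∎

## C Toolbox

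We collect three standard facts used above.

**Claim C.1** (CS decomposition [PW94]). *Let $a\ge b\ge1$. Every $O\in SO(a+b)$ equals $\operatorname{diag}(G_1,G_2)\,\Theta\,\operatorname{diag}(H_1,H_2)$, where $G_1,H_1\in SO(a)$ and $G_2,H_2\in SO(b)$. The matrix $\Theta$ rotates each of the coordinate planes $(i,a+i)$, for $i\le b$, and fixes the other coordinates.*

The usual statement has orthogonal blocks of either determinant. To make all four determinants positive, move sign changes of the coordinates $1$ and $a+1$ into $\Theta$. Since $\det O=1$, the modified $\Theta$ is still a rotation on that plane.

**Claim C.2** (Swan [Sw78]; Suslin [Su77]). *Let $\Lambda=\mathbb R[z_1^{\pm1},z_2^{\pm1}]$. Every finitely generated projective $\Lambda$-module is free. For $w\ge3$, every matrix in $SL_w(\Lambda)$ is a product of elementary matrices.*

**Claim C.3.** *Outside a proper algebraic subset, a $c\times c$ matrix of sections of $\mathcal O(2,2)$ on $\mathbb P^1\times\mathbb P^1$ has rank at least $c-1$ everywhere. Its determinant defines a smooth connected curve, which meets the four lines $z_i\in\{0,\infty\}$ transversally in $8c$ distinct points and avoids their intersections.*

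*Proof.* Evaluation at any point maps the space of such matrices onto all $c\times c$ matrices. The matrices of rank at most $c-2$ have codimension four, so a generic choice avoids them. The matrices of rank $c-1$ form a smooth hypersurface. By generic smoothness, a generic choice is transversal to this hypersurface on the surface and on each of the four lines, and avoids it at the four corners. The resulting curve has bidegree $(2c,2c)$. It is therefore ample, hence connected, and it meets each line in $2c$ points. ∎
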